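# Generic canonical forms for normal matrices in real and complex scalar product spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B=\pm B^\dagger$ be a nonsingular real or complex $n\times n$ matrix, where $\dagger$ is transposition or conjugate transposition. Call $A$ $B$-normal if it commutes with $A^\star=B^{-1}A^\dagger B$. De la Cruz and Saltenberger found sparse generic forms of such matrices for the perplectic and symplectic sesquilinear forms. We show that for every $B$ as above, including the real and complex bilinear cases, the matrices with $n$ distinct eigenvalues are open and dense among the $B$-normal matrices. Hence a canonical form with blocks of order at most four, and at most two over $\mathbb C$, is generic. Over $\mathbb C$ the generic forms fall into types according to their number of $2\times2$ blocks. For every complex $B$-normal matrix, defective or not, we determine exactly which types occur arbitrarily close to it.

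## 1. Introduction

Let $\mathbb F=\mathbb R$ or $\mathbb C$. Let $\dagger$ denote either the transpose $T$ or, if $\mathbb F=\mathbb C$, the conjugate transpose $H$. Every $B\in\mathbf{Gl}_n(\mathbb F)$ with $B^\dagger=\varepsilon B$, $\varepsilon=\pm1$, gives a scalar product and an adjoint,
$$[x,y]=x^\dagger By,\qquad A^\star=B^{-1}A^\dagger B .$$
A matrix $A\in\mathbf M_n(\mathbb F)$ is called

- (a) $B$-selfadjoint if $A^\star=A$,
- (b) $B$-skewadjoint if $A^\star=-A$,
- (c) $B$-unitary if $A^\star A=I_n$,
- (d) $B$-normal if $A^\star A=AA^\star$.

We write $\mathcal N(B)$ for the set of $B$-normal matrices and $\mathcal E(B)$ for the subset of those with $n$ distinct eigenvalues in $\mathbb C$. The standard examples are the perplectic and symplectic scalar products, given by
$$R_n=[\delta_{i+j,n+1}]_{i,j=1}^n\qquad\text{and}\qquad J_{2m}=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.$$

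Classifying all $B$-normal matrices is as hard as classifying pairs of commuting matrices [6], so one looks for canonical forms on large subsets. Mehl [8, 9] classified the matrices for which $A^\star$ is a polynomial in $A$. For $\dagger=H$, de la Cruz and Saltenberger [1] showed that a $B$-unitary similarity takes every diagonalizable $B$-normal matrix to

- *X-form* if $B=R_n$: all entries off the diagonal and the antidiagonal vanish;
- *four-diagonal form* if $B=J_{2m}$: all four $m\times m$ blocks are diagonal.

Using the density of diagonalizable matrices for $B=\pm B^H$, proved in [2], they deduced that $\mathcal E(B)$ is open and dense in these two cases. In this sense their forms are generic.

We improve this result in two ways. In Section 3 we prove that $\mathcal E(B)$ is open and dense for *every* $B=\pm B^\dagger$, real or complex (Theorem 3). The argument of [2] writes $A=S+iL$ with commuting selfadjoint matrices and perturbs one of them to a nonderogatory selfadjoint matrix. For bilinear forms there is no such splitting, and if $B^T=-B$, no selfadjoint matrix is nonderogatory. We use instead the classical fact that every matrix is a limit of diagonalizable matrices with the same centralizer dimension (see [7]).

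Second, density does not say *which* generic forms occur near a given matrix. Let $\mathbb F=\mathbb C$. The canonical form of $A\in\mathcal E(B)$ has blocks of orders one and two, and we call the number $r$ of blocks of order two its *type*. The type measures sparsity: for $B=R_n$, the sparsest X-form of $A$ has exactly $2(\lfloor n/2\rfloor-r)$ nonzero off-diagonal entries. Our main results apply to every $A\in\mathcal N(B)$.

In Section 4 we treat $\dagger=H$ and $B=B^H$; the case $B=-B^H$ follows on replacing $B$ by $iB$. We show that $A$ is a limit of matrices of type $r$ if and only if
$$\sum_\lambda|\operatorname{sig}V_\lambda|\;\le\;n-2r\;\le\;\sum_\lambda\dim V_\lambda \tag{1}$$
(Theorem 4). Here $V_\lambda=\ker(A-\lambda I)^n\cap\ker(A^\star-\bar\lambda I)^n$, and $\operatorname{sig}V_\lambda$ is the number of positive minus the number of negative squares of $[\cdot,\cdot]$ on $V_\lambda$.

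In Section 5 we treat $\dagger=T$. If $B=-B^T$, there is only one type. If $B=B^T$, the condition is
$$0\;\le\;r-\tfrac12\operatorname{rank}(A-A^\star)\;\le\;\sum_\lambda\min\{\lfloor d_\lambda/2\rfloor,\ d_\lambda-k_\lambda\} \tag{2}$$
(Theorem 5). Here $\lambda$ runs through the eigenvalues of the restriction of $A$ to $\ker(A-A^\star)$. For this restriction, $d_\lambda$ is the algebraic multiplicity of $\lambda$ and $k_\lambda$ is the order of its largest Jordan block.

The closest precedent for (1) is the signature bound of Gohberg, Lancaster and Rodman for the number of real eigenvalues of a perturbed selfadjoint matrix [5, Ch. 9]. For normal matrices two selfadjoint matrices must be perturbed so that they keep commuting, and the work lies in showing that this creates no further obstruction. Saltenberger [12] characterized by signatures the diagonalizable selfadjoint and skewadjoint matrices that admit a perplectic or symplectic diagonalization. Corollary 2 below is an approximate version for all normal matrices.

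Several generic types also occur for Hermitian pencils [3] and for $*$congruence [4]. Theorem 3 is a structured analogue of the Motzkin–Taussky theorem [10], and varieties such as $\mathcal N(B)$ for complex bilinear forms belong to the general framework of Panyushev [11]. To our knowledge, (1), (2) and the bilinear cases of Theorem 3 are new. Section 2 collects the tools, and Section 6 concludes.

## 2. Basic definitions and notation

Replacing $B$ by $iB$ does not change adjoints. For $\dagger=H$ we therefore always take $\varepsilon=1$ and speak of the *Hermitian case*. Real forms are extended bilinearly to $\mathbb C^n$, and "diagonalizable" means diagonalizable over $\mathbb C$. For a scalar $z$ we put $z^\dagger=\bar z$ in the Hermitian case and $z^\dagger=z$ otherwise. The upper triangular nilpotent Jordan block of order $k$ is $N_k$.

The pairs $(A,B)$ and $(Q^{-1}AQ,Q^\dagger BQ)$, where $Q\in\mathbf{Gl}_n(\mathbb F)$, are called *equivalent*. Equivalence preserves the classes (a)–(d). For two pairs with the same $B$ it is $B$-unitary similarity. Direct sums of pairs are formed componentwise.

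For $A\in\mathcal N(B)$, the space $\mathbb C^n$ is the direct sum of the joint root subspaces
$$V(\lambda,\mu)=\ker(A-\lambda I)^n\cap\ker(A^\star-\mu^\dagger I)^n .$$
We abbreviate $V_\lambda=V(\lambda,\lambda)$.

**Lemma 1.** *The space $V(\lambda,\mu)$ is orthogonal to $V(\lambda',\mu')$ unless $(\lambda',\mu')=(\mu,\lambda)$. It is paired nondegenerately with $V(\mu,\lambda)$.*

*Proof.* Taking adjoints shows that $V(\lambda,\mu)$ is orthogonal to the images of $(A^\star-\lambda^\dagger I)^n$ and $(A-\mu I)^n$. The first image contains $V(\lambda',\mu')$ if $\mu'\ne\lambda$, and the second contains it if $\lambda'\ne\mu$. The last claim follows because $B$ is nonsingular. ∎

We use the following classical result; see [5, Thm. 5.1.1] and [8].

**Theorem 1.** *Let $\mathbb F=\mathbb C$ and $\varepsilon=1$, and let $S$ be nilpotent and $B$-selfadjoint. Then $(S,B)$ is equivalent to a direct sum of pairs $(N_k,\pm R_k)$. If $\dagger=T$, all signs can be taken positive.*

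### 2.1. Basic properties of perturbations

The first lemma allows us to perturb $B$ together with $A$.

**Lemma 2.** *Let $(A_j,B_j)\to(A,B)$ with $B_j^\dagger=\varepsilon B_j$. For large $j$, the pair $(A_j,B_j)$ is equivalent to a pair $(A_j',B)$, and one can arrange that $A_j'\to A$.*

*Proof.* The matrices $B^{-1}B_j$ are $B$-selfadjoint and tend to $I$. The same holds for $Q_j=(B^{-1}B_j)^{-1/2}$, defined by the binomial series. Hence $Q_j^\dagger B_jQ_j=BQ_j(B^{-1}B_j)Q_j=B$. Take $A_j'=Q_j^{-1}A_jQ_j$. ∎

Let $c(S)$ be the dimension of the centralizer of a matrix $S$. If $w_j(\lambda)$ is the number of its Jordan blocks for $\lambda$ of order at least $j$, then Frobenius' formula reads
$$c(S)=\sum_{\lambda}\sum_{j\ge1}w_j(\lambda)^2. \tag{3}$$

**Lemma 3.** *Let $S_t\to S$ in $\mathbf M_n(\mathbb F)$ as $t\to0$, with $c(S_t)=c(S)$. If $\dagger=H$, assume that $S_t$ is real. Let $X\in\mathbf M_n(\mathbb F)$ satisfy $X^\dagger=\pm X$ and $S^\dagger X=XS$. Then there are $X_t\to X$ in $\mathbf M_n(\mathbb F)$ with the same symmetry and with $S_t^\dagger X_t=X_tS_t$.*

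*Proof.* The matrix $S_t^\dagger=S_t^T$ is similar to $S_t$. So the linear maps $Y\mapsto S_t^\dagger Y-YS_t$ and their limit all have kernels of dimension $c(S)$. These kernels therefore converge to the kernel of the limit, and there are solutions $Y_t\to X$. Since $Y_t^\dagger$ is a solution too, we can take $X_t=\frac12(Y_t\pm Y_t^\dagger)$. ∎

For a real polynomial $f$ of degree $k$, define a Hermitian form on $\mathbb C[x]/(f)$ by
$$\langle u,v\rangle_f=\text{the sum of the residues of }\bar uv/f\text{ in }\mathbb C, \tag{4}$$
where $\bar u$ is $u$ with conjugated coefficients. Multiplication by $x$ is selfadjoint for this form. In the basis $x^{k-1},\dots,x,1$, this operator and the Gram matrix form a real pair that depends continuously on $f$. For $f=x^k$ the pair is $(N_k,R_k)$. Lemma 2 over $\mathbb R$ now gives the following.

**Lemma 4.** *Every real monic polynomial of degree $k$ sufficiently close to $x^k$ is the characteristic polynomial of a real $R_k$-selfadjoint matrix in a prescribed neighbourhood of $N_k$.*

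## 3. A canonical form for $B$-normal matrices

We first record the canonical form. For $A\in\mathcal E(B)$ the adjoint is a polynomial in $A$, so the form is then a special case of [8, 9], up to normalization. We include the short proof for all diagonalizable $A$. Put
$$C(a+ib)=\begin{bmatrix}a&b\\-b&a\end{bmatrix}\qquad(a,b\in\mathbb R).$$

**Theorem 2.** *Let $A\in\mathcal N(B)$ be diagonalizable. Then $(A,B)$ is equivalent to a direct sum of the following blocks, where* (III)–(V) *occur only for $\mathbb F=\mathbb R$.*

| | Matrix | Gram matrix | Conditions |
|---|---|---|---|
| (I) | $[\lambda]$ | $[s]$ | $\varepsilon=1$, $\lambda\in\mathbb F$ |
| (II) | $\operatorname{diag}(\lambda,\mu)$ | $\left[\begin{smallmatrix}0&1\\ \varepsilon&0\end{smallmatrix}\right]$ | $\lambda,\mu\in\mathbb F$; $\lambda\ne\mu$ if $\varepsilon=1$ |
| (III) | $C(\lambda)$ | $R_2$ | $\varepsilon=1$, $\operatorname{Im}\lambda>0$ |
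| (IV) | $C(\lambda)$ | $sI_2$ if $\varepsilon=1$, $sJ_2$ if $\varepsilon=-1$ | $\operatorname{Im}\lambda>0$ |
| (V) | $C(\lambda)\oplus C(\mu)$ | $\left[\begin{smallmatrix}0&R_2\\ \varepsilon R_2&0\end{smallmatrix}\right]$ | $\lambda,\mu$ not both real; $\mu\ne\bar\lambda$; $\lambda\ne\mu$ if $\varepsilon=1$ |

*Here $s=\pm1$, with $s=1$ for complex bilinear forms. The sum is unique up to the order of the blocks, the exchange of $\lambda$ and $\mu$, and their simultaneous conjugation in* (V).

*Proof.* Both $A$ and $A^\star$ are diagonalizable, so both act as scalars on each $V(\lambda,\mu)$.

First let $\lambda,\mu\in\mathbb F$. Then $V(\lambda,\mu)$ has a basis in $\mathbb F^n$, and we work over $\mathbb F$. If $\lambda\ne\mu$, dual bases of $V(\lambda,\mu)$ and $V(\mu,\lambda)$ give blocks (II). An orthogonal basis of $V_\lambda$ gives blocks (I) if $\varepsilon=1$, and a symplectic basis gives blocks (II) if $\varepsilon=-1$.

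Now let $\mathbb F=\mathbb R$, with $\lambda,\mu$ not both real. Conjugation maps $V(\lambda,\mu)$ onto the different summand $V(\bar\lambda,\bar\mu)$. For $0\neq v\in V(\lambda,\mu)$, the matrix of $A$ on the vectors $\operatorname{Re}v,\operatorname{Im}v$ is $C(\lambda)$. Choose bases as follows.

- If $\mu=\lambda$ and $\varepsilon=1$, take an orthogonal basis of $V_\lambda$ with $[v,v]=2i$.
- If $\mu=\bar\lambda$, take a basis of $V(\lambda,\bar\lambda)$ that is orthogonal for the nondegenerate Hermitian or skew-Hermitian form $[\bar v,w]$. Normalize it by $[\bar v,v]=2s$ or $2is$, respectively.
- Otherwise take dual bases of $V(\lambda,\mu)$ and $V(\mu,\lambda)$, or a symplectic basis if $\lambda=\mu$. Normalize partners $v,w$ by $[v,w]=2i$.

By Lemma 1, real and imaginary parts give blocks (III), (IV) and (V), respectively.

Conversely, each block contributes to the spaces $V(\lambda,\mu)$ in the way just described. So the dimensions of these spaces determine the numbers of blocks, and Sylvester's law of inertia determines the signs. ∎

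For $\dagger=H$, the following consequence is [1, Thms. 5 and 8].

**Corollary 1.** *A diagonalizable $A\in\mathcal N(B)$ is $B$-unitarily similar over $\mathbb F$*

- *(a) to an X-form, if $\mathbb F=\mathbb C$ and $B=R_n$;*
- *(b) to a four-diagonal form ($\dagger=H$) or a diagonal matrix ($\dagger=T$), if $\mathbb F=\mathbb C$ and $B=J_{2m}$;*
- *(c) to a matrix with at most four ($B=R_n$) or two ($B=J_{2m}$) nonzero entries in each row and column, if $\mathbb F=\mathbb R$.*

*Proof.* A direct sum of matrices $R_k$, with at most one odd $k$, becomes $R_n$ after a permutation of the basis. For (a), combine the blocks (I) in pairs whose Gram matrices are congruent to $R_2$, leaving one Gram matrix $[1]$ if $n$ is odd. In the Hermitian case this is possible because $R_n$ has signature $0$ or $1$. The same pairing proves (b) for $\dagger=H$, since a diagonal congruence takes $R_2$ to $iJ_2$.

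For $B=J_{2m}$ and $\dagger=T$, a signed permutation takes the Gram matrix of Theorem 2 to $J_{2m}$.

For $B=R_n$ over $\mathbb R$, the blocks (II), (III) and (V) already have Gram matrix $R_2$ or $R_4$. Combine blocks (I) of equal sign into definite planes. Among these planes and the blocks (IV), pair positive with negative ones. What remains has order $k\le3$ and signature $0$ or $1$, so its Gram matrix is congruent to $R_k$. ∎

### 3.1. Genericity of the canonical form

**Theorem 3.** *For every nonsingular $B=\pm B^\dagger$ over $\mathbb R$ or $\mathbb C$, the set $\mathcal E(B)$ is open and dense in $\mathcal N(B)$. In particular, the forms of Theorem 2 and Corollary 1 exist outside a nowhere dense subset of $\mathcal N(B)$.*

*Proof.* Openness is clear. Write $A\in\mathcal N(B)$ as
$$A=S+K,\qquad S=\tfrac12(A+A^\star),\quad K=\tfrac12(A-A^\star), \tag{5}$$
and put $\Omega=BK$. Then
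$$B^\dagger=\varepsilon B,\qquad \Omega^\dagger=-\varepsilon\Omega,\qquad S^\dagger B=BS,\qquad S^\dagger\Omega=\Omega S. \tag{6}$$
Conversely, any solution of (6) with $B$ nonsingular gives a $B$-normal matrix $S+B^{-1}\Omega$ with selfadjoint part $S$.

*Step 1: we may assume that $S$ is diagonalizable.* For complex bilinear forms, put $S$ in Jordan form. In the other cases, put it in real Jordan form. This is possible in the Hermitian case because $S$ is similar to $S^H$.

Add $t\operatorname{diag}(1,\dots,k)$ to each block $\lambda I+N_k$, and add $t\operatorname{diag}(1,\dots,k)\otimes I_2$ to each real block $I_k\otimes C(\lambda)+N_k\otimes I_2$. For small real $t\ne0$ the resulting matrix $S_t$ is diagonalizable, and its eigenvalue $\lambda+jt$ has multiplicity $w_j(\lambda)$. So $c(S_t)=c(S)$ by (3).

Lemma 3 gives solutions $(S_t,B_t,\Omega_t)\to(S,B,\Omega)$ of (6). By Lemma 2, $A$ is a limit of $B$-normal matrices with diagonalizable selfadjoint parts.

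*Step 2: let $S$ be diagonalizable.* Let $\mathcal L$ be the real vector space of skewadjoint matrices over $\mathbb F$ that commute with $S$. Then $A\in S+\mathcal L\subseteq\mathcal N(B)$. The discriminant of the characteristic polynomial of $S+X$ is a complex polynomial in the entries of $X$. If it vanished on a nonempty open subset of $\mathcal L$, it would vanish on the complex span $\mathcal L_{\mathbb C}$. It therefore suffices to find one $X\in\mathcal L_{\mathbb C}$ for which $S+X$ has distinct eigenvalues.

In the Hermitian case $\mathcal L_{\mathbb C}$ is the whole centralizer of $S$, so such an $X$ exists.

In the bilinear cases the complex eigenspaces of $S$ are nondegenerate and mutually orthogonal, and $\mathcal L_{\mathbb C}$ consists of all direct sums of skewadjoint maps on them. Each eigenspace has a basis whose Gram matrix is a direct sum of blocks $\left[\begin{smallmatrix}0&1\\ \varepsilon&0\end{smallmatrix}\right]$ and at most one block $[1]$. In this basis $\operatorname{diag}(a_1,-a_1,a_2,-a_2,\dots)$ is skewadjoint, with a last entry $0$ if the dimension is odd. Small distinct positive numbers $a_j$ give the required $X$. ∎

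**Remark 1.** The set of *all* matrices that admit an X-form need not be open. For $n\ge3$ and $t>0$, the $R_n$-selfadjoint matrix $tN_n$ is not similar to a direct sum of matrices of order at most two, whereas its limit $0$ is in X-form. The words "open and dense" in [1, Thms. 7 and 10] should therefore be read as "contains an open and dense set", which is what is proved there.

**Remark 2.** Over $\mathbb R$ and for $n\ge4$, the X-form and the four-diagonal form are not generic. Having a block (V) is a nonempty open condition in $\mathcal E(R_n)$ and $\mathcal E(J_{2m})$. By the uniqueness in Theorem 2, such a pair is not a direct sum of pairs of order at most two.

### 3.2. The types near a given matrix

From now on $\mathbb F=\mathbb C$. The *type* of $A\in\mathcal E(B)$ is its number of blocks (II), and $\mathcal E_r(B)$ is the set of matrices of type $r$. If $\varepsilon=-1$, the type is always $n/2$. We assume $\varepsilon=1$ unless stated otherwise.

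For $A\in\mathcal E_r(R_n)$, the proof of Corollary 1 gives an X-form with at most $2(\lfloor n/2\rfloor-r)$ nonzero off-diagonal entries. No X-form of $A$ has fewer. Indeed, a triangular $2\times2$ summand with Gram matrix $R_2$ has an eigenvector $v$ with $[v,v]=0$, so it is equivalent to a block (II).

For $A\in\mathcal N(B)$ define
$$\mathcal T(A)=\mathcal T(A,B)=\{r:\ A\in\overline{\mathcal E_r(B)}\},\qquad h(A)=\tfrac12\Big(n-\sum_\lambda\dim V_\lambda\Big).$$
Sums of sets of integers are taken elementwise.

**Lemma 5.**

- *(a) The set $\mathcal T(A,B)$ is nonempty. It is unchanged by equivalence and by adding a scalar matrix to $A$.*
- *(b) If $(A_j,B_j)\to(A,B)$ and $r\in\mathcal T(A_j,B_j)$ for all $j$, then $r\in\mathcal T(A,B)$.*
- *(c) $\mathcal T(A_1\oplus A_2,B_1\oplus B_2)\supseteq\mathcal T(A_1,B_1)+\mathcal T(A_2,B_2)$.*
- *(d) $\mathcal T(A)=h(A)+\sum_\lambda\mathcal T(A|_{V_\lambda})$, where the sum runs over the nonzero $V_\lambda$.*

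*Proof.* Nonemptiness follows from Theorem 3, as there are finitely many types. The rest of (a) is clear, and (b) follows from Lemma 2. For (c), approximate both summands and add a small scalar matrix to one of them to separate their spectra.

For (d), let $A_j\to A$ with $A_j\in\mathcal E_r(B)$. Let $V^{(j)}(\lambda,\mu)$ be the sum of the joint root subspaces of $A_j$ whose labels are close to $(\lambda,\mu)$. It is the image of the product of a Riesz projection of $A_j$ and one of $A_j^\star$. Hence it converges to $V(\lambda,\mu)$.

The spaces $V^{(j)}(\lambda,\mu)$ with $\lambda\ne\mu$ together carry exactly $h(A)$ blocks of $A_j$, all of kind (II). Each $V^{(j)}(\lambda,\lambda)$ is also a sum of blocks. Along a subsequence, the number $r_\lambda$ of blocks (II) in it is constant. Choosing convergent bases and using (b), we get $r_\lambda\in\mathcal T(A|_{V_\lambda})$. Since $r=h(A)+\sum r_\lambda$, this proves "$\subseteq$".

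Apply this inclusion to the restriction of $A$ to $\bigoplus_{\lambda\ne\mu}V(\lambda,\mu)$. By (a), its set of types is $\{h(A)\}$. Now (c) gives "$\supseteq$". ∎

In particular, $\mathcal T(A)=\{h(A)\}$ if all $V_\lambda$ have dimension at most one. It follows that each $\mathcal E_r(B)$ is open in $\mathcal N(B)$.

## 4. The generic forms near a $B$-normal matrix: sesquilinear forms

In this section $\dagger=H$ and $B=B^H$. Write $A=S+iL$ with commuting selfadjoint matrices $S$ and $L$. The joint root subspace of $(S,L)$ for $(\xi,\eta)$ is $V(\xi+i\eta,\bar\xi+i\bar\eta)$. So the spaces $V_\lambda$ are the joint root subspaces with $\xi$ and $\eta$ both real. Put
$$g(A)=\tfrac12\Big(n-\sum_\lambda|\operatorname{sig}V_\lambda|\Big).$$
Condition (1) then says $h(A)\le r\le g(A)$.

Although nilpotent normal matrices cannot be classified, each of them has a family of perturbations for which $h$ and $g$ can be computed.

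**Lemma 6.** *Let $A=S+iL\in\mathcal N(B)$ be nilpotent. There is a basis in which*
$$S=\bigoplus_{\nu=1}^p I_{\ell_\nu}\otimes N_{k_\nu},\qquad B=\bigoplus_{\nu=1}^p s_\nu R_{\ell_\nu}\otimes R_{k_\nu},\qquad s_\nu=\pm1,$$
*and in which the following holds. For any tuple $Y=(Y_\nu)$ of $R_{\ell_\nu}$-selfadjoint matrices,*
$$A(Y)=A+i\bigoplus_\nu(Y_\nu-N_{\ell_\nu})\otimes I_{k_\nu}\qquad\text{and}\qquad A^0(Y)=S+i\bigoplus_\nu Y_\nu\otimes I_{k_\nu}$$
*are $B$-normal and have the same eigenvalues, the same $h$ and the same $g$.*

*Proof.* Since $A$ and $A^\star$ are commuting nilpotent matrices, $S$ and $L$ are nilpotent. By Theorem 1 we may take $S=\bigoplus_kI_{m_k}\otimes N_k$ and $B=\bigoplus_kD_k\otimes R_k$, with distinct $k$ and diagonal sign matrices $D_k$.

If $X$ commutes with $S$, its $k$-th diagonal block has the form $\sum_jX_{k,j}\otimes N_k^j$, and
$$\det(xI-X)=\prod_k\det(xI-X_{k,0})^k. \tag{7}$$
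To see (7), order the basis vectors by their position in their Jordan chains, and for equal position by decreasing chain length. Since $X$ preserves all spaces $\ker S^a\cap\operatorname{im}S^b$, it becomes block triangular, with each $X_{k,0}$ appearing $k$ times on the diagonal.

Thus $L_{k,0}$ is nilpotent. Comparing diagonal blocks in $L^HB=BL$ shows that it is $D_k$-selfadjoint. Bring $(L_{k,0},D_k)$ to the form of Theorem 1 by a matrix $Q_k$, and change the basis by $\bigoplus_k Q_k\otimes I_k$. Then $S$ and $B$ have the stated form, and
$$L=\bigoplus_\nu N_{\ell_\nu}\otimes I_{k_\nu}+L',$$
where $L'$ is selfadjoint, commutes with $S$ and has all $L'_{k,0}=0$.

For $0\le\theta\le1$, the selfadjoint matrices $L_\theta=\bigoplus_\nu Y_\nu\otimes I_{k_\nu}+\theta L'$ commute with $S$. By (7) they all have the same characteristic polynomial. So their root subspaces vary continuously with $\theta$. Those for real eigenvalues are nondegenerate and therefore have constant signature. As $S$ is nilpotent, these are the spaces $V_\lambda$ of $S+iL_\theta$. This path joins $A^0(Y)$ to $A(Y)$. ∎

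One configuration requires a simultaneous perturbation of $S$ and $L$ that couples two Jordan blocks.

**Lemma 7.** *Let $A=S+iL\in\mathcal N(B)$ be nilpotent, with $S=N_k\oplus N_m$ and $B=\pm(R_k\oplus-R_m)$, where $k-m\ge0$ is even. Then $n/2\in\mathcal T(A)$.*

*Proof.* The overall sign of $B$ is irrelevant. For $t\ge0$ put $\varphi_t=x^{k-m}+t$ and
$$W_t=\mathbb C[x]/(x^m\varphi_t)\oplus\mathbb C[x]/(x^m).$$
Using (4), equip $W_t$ with the form $\langle u,u'\rangle_{x^m\varphi_t}-\langle v,v'\rangle_{x^m}$. Let $S_t$ be multiplication by $x$. For $t=0$ this is the pair $(S,B)$.

The map $L$ is a module endomorphism of $W_0$. Hence
$$L(u,v)=(\alpha u+\delta\varphi_0v,\ \beta u+\gamma v)$$
for polynomials with $\deg\alpha<k$ and $\deg\beta,\deg\gamma,\deg\delta<m$. By (4), selfadjointness means that $\alpha$ and $\gamma$ are real and $\delta=-\bar\beta$.

Change the constant term of $\beta$ to obtain $\beta_t\to\beta_0=\beta$ with $|\beta_t(0)|>|\beta(0)|$ for $t>0$. The map
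$$L_t(u,v)=(\alpha u-\bar\beta_t\varphi_tv,\ \beta_tu+\gamma v)$$
is well defined on $W_t$, commutes with $S_t$, and is selfadjoint by (4). In the monomial bases, $S_t$, $L_t$ and the Gram matrix converge to $S$, $L$ and $B$.

On $W_t/xW_t=\mathbb C^2$, the map $L_t$ induces
$$M_t=\begin{bmatrix}\alpha(0)&-\overline{\beta_t(0)}\,\varphi_t(0)\\ \beta_t(0)&\gamma(0)\end{bmatrix}.$$
Since $M_0$ is nilpotent, for $t>0$ we have $\operatorname{tr}M_t=0$ and
$$\det M_t=|\beta_t(0)|^2\varphi_t(0)-|\beta(0)|^2\varphi_0(0)>0 .$$
So $M_t$ has no real eigenvalue.

For $t>0$ the polynomial $\varphi_t$ has no real zero, so $0$ is the only real eigenvalue of $S_t$. If $(0,\eta)$ is a joint eigenvalue of $(S_t,L_t)$, its root subspace has nonzero image in $W_t/xW_t$, and $\eta$ is an eigenvalue of $M_t$. Thus $(S_t,L_t)$ has no real joint eigenvalue. By Lemma 5(d), $\mathcal T(S_t+iL_t)=\{n/2\}$. Lemma 5(b) finishes the proof. ∎

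We can now prove the main theorem of this section.

**Theorem 4.** *Let $\dagger=H$ and $B=B^H\in\mathbf{Gl}_n(\mathbb C)$. A matrix $A\in\mathcal N(B)$ lies in the closure of $\mathcal E_r(B)$ if and only if*
$$\sum_\lambda|\operatorname{sig}V_\lambda|\le n-2r\le\sum_\lambda\dim V_\lambda .$$

*Proof.* A block (II) has one positive and one negative square. So every element of $\mathcal T(A|_{V_\lambda})$ lies between $0$ and $\frac12(\dim V_\lambda-|\operatorname{sig}V_\lambda|)$. Necessity follows from Lemma 5(d).

We prove sufficiency by induction on $n$, the case $n=1$ being trivial. By Lemma 5(d) and the induction hypothesis, the theorem holds for all matrices of order $n$ with at least two distinct eigenvalues. We may therefore assume that $A$ is nilpotent. Then $h(A)=0$ and $g(A)=\frac12(n-|\operatorname{sig}B|)$.

Fix $0\le r\le g(A)$ and use the notation of Lemma 6. By that lemma and Lemma 5(b), it suffices to find tuples $Y$ arbitrarily close to $(N_{\ell_\nu})$ such that
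$$A^0(Y)\text{ has at least two distinct eigenvalues and }\ h(A^0(Y))\le r\le g(A^0(Y)). \tag{8}$$
The $\nu$-th summand of $B$ has signature $\sigma_\nu=s_\nu$ if $k_\nu\ell_\nu$ is odd, and $\sigma_\nu=0$ otherwise.

*Case 1: $p=1$ and $\ell_1=1$.* Here we argue directly. We have $S=N_n$, so $L=\psi(S)$ for a real polynomial $\psi$. By Lemma 4, $S$ is a limit of selfadjoint matrices $S'$ with $n$ distinct eigenvalues, exactly $2r$ of them nonreal. Lemma 5(d) gives $\mathcal T(S'+i\psi(S'))=\{r\}$. Hence $r\in\mathcal T(A)$.

*Case 2: $p=1$ and $\ell=\ell_1\ge2$.* Write $k=k_1$, and let $0\le j\le\lfloor\ell/2\rfloor$. By Lemma 4, choose $Y_1$ with $\ell$ distinct eigenvalues, exactly $2j$ of them nonreal. Each real one gives a space $V_\lambda$ with Gram matrix $\pm R_k$. Therefore
$$h(A^0(Y))=jk,\qquad g(A^0(Y))=jk+(\ell-2j)\lfloor k/2\rfloor .$$
For $j<\lfloor\ell/2\rfloor$ the second number is at least $(j+1)k-1$. For $j=\lfloor\ell/2\rfloor$ it equals $\lfloor k\ell/2\rfloor=g(A)$. So (8) holds for some $j$.

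*Case 3: $p\ge2$.* Let $F$ be a nonempty proper subset of $\{1,\dots,p\}$. For small $t>0$ put $Y_\nu=N_{\ell_\nu}+tI$ if $\nu\in F$, and $Y_\nu=N_{\ell_\nu}$ otherwise. Then $A^0(Y)$ has two distinct eigenvalues, and
$$h(A^0(Y))=0,\qquad g(A^0(Y))=\tfrac12\Big(n-\Big|\sum_{\nu\in F}\sigma_\nu\Big|-\Big|\sum_{\nu\notin F}\sigma_\nu\Big|\Big).$$
If no two $\sigma_\nu$ have opposite signs, take any $F$. If two of them do and $p\ge3$, let $F$ consist of these two indices. In both cases $g(A^0(Y))=g(A)$, and (8) holds.

There remains $p=2$ with $\sigma_1=-\sigma_2=\pm1$. Then all $k_\nu$ and $\ell_\nu$ are odd, and $g(A)=n/2$. The choice $F=\{1\}$ covers all $r\le n/2-1$, so let $r=n/2$. If $\ell_1=\ell_2=1$, Lemma 7 applies.

Otherwise we may assume $\ell_1\ge3$. Take $Y_2=N_{\ell_2}$, and take $Y_1$ with characteristic polynomial $x^{\ell_1-2}(x^2+t^2)$. Then $A^0(Y)$ has three distinct eigenvalues, and $V_0$ is its only nonzero space $V_\lambda$. By Lemma 1, the orthogonal complement of $V_0$ has signature zero. Hence $\operatorname{sig}V_0=\operatorname{sig}B=0$ and $g(A^0(Y))=n/2$. So (8) holds again. ∎

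The largest type tells us when the X-form or the four-diagonal form can be made diagonal by an arbitrarily small perturbation.

**Corollary 2.** *Let $\dagger=H$, and let $B=R_n$ or $B=iJ_{2m}$. A matrix $A\in\mathcal N(B)$ is a limit of $B$-unitarily diagonalizable matrices if and only if $\sum_\lambda|\operatorname{sig}V_\lambda|\le1$. For even order this means that every $V_\lambda$ has signature zero.*

*Proof.* Diagonal matrices are $B$-normal, and those with distinct entries have type $\lfloor n/2\rfloor$. Conversely, every matrix of that type is $B$-unitarily diagonalizable by the proof of Corollary 1. Apply Theorem 4 with $r=\lfloor n/2\rfloor$. ∎

## 5. The generic forms near a $B$-normal matrix: complex bilinear forms

In this section $\dagger=T$ and $B=B^T$. Signatures are no longer available, and the obstruction comes from Jordan structure. Write $A=S+K$ as in (5). The rank of $K$ is even, because $BK$ is skew-symmetric. We denote it by $2\rho$. By Theorem 2, $\rho=r$ for $A\in\mathcal E_r(B)$.

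For nilpotent $A$, put $d=\dim\ker K$, and let $k$ be the order of the largest Jordan block of $A|_{\ker K}=S|_{\ker K}$.

**Lemma 8.** *If $A\in\mathcal N(B)$ is nilpotent and $\rho+e\in\mathcal T(A)$, then $0\le e\le\min\{\lfloor d/2\rfloor,d-k\}$.*

*Proof.* Let $A_j=S_j+K_j\to A$ with $A_j\in\mathcal E_{\rho+e}(B)$. The alternating form $\omega_j(x,y)=[x,K_jy]$ has rank $2\rho+2e$, and $S_j$ is selfadjoint for it.

Fix a complement $F$ of $Z=\ker K$. The limit form is nondegenerate on $F$, hence so is $\omega_j$ for large $j$. Let $Z_j$ be the $\omega_j$-orthogonal complement of $F$, and let $P_j$ be the projection onto $Z_j$ along $F$. Then $P_j$ converges to the projection $P$ onto $Z$ along $F$. The restriction of $\omega_j$ to the $d$-dimensional space $Z_j$ has rank $2e$. Thus $0\le2e\le d$.

The operator $X=P_jS_j|_{Z_j}$ is selfadjoint for this restricted form. It therefore preserves the radical, which has dimension $d-2e$. It also acts on the nondegenerate quotient, which has dimension $2e$.

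Every cyclic subspace of $X$ is totally isotropic, since
$$\omega_j(x,X^ax)=\omega_j(X^ax,x)=-\omega_j(x,X^ax)\qquad\text{for all }a\ge0 .$$
So the minimal polynomial of $X$ on the quotient has degree at most $e$. On $Z_j$ it has degree at most $(d-2e)+e=d-e$.

Hence $P_j,\ P_jS_jP_j,\dots,(P_jS_jP_j)^{d-e}$ are linearly dependent. Linear dependence passes to the limit. Restricting to $Z$, we find that the minimal polynomial of $S|_Z$ has degree at most $d-e$. Thus $k\le d-e$. ∎

For the converse we separate $\ker K$ from $\operatorname{im}K$, keeping the Jordan structure of $S$ on $\ker K$.

**Proposition 1.** *Let $A\in\mathcal N(B)$ be nilpotent. Then $A$ is a limit of matrices $A'=S'+K'\in\mathcal N(B)$ such that $\mathbb C^n$ is the orthogonal direct sum of $\operatorname{im}K'$ and $\ker K'$, and $S'|_{\ker K'}$ is similar to $S|_{\ker K}$.*

*Proof.* Put $\Gamma=KB^{-1}$ and $U=\operatorname{im}K$. Then
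$$B^T=B,\qquad\Gamma^T=-\Gamma,\qquad S^TB=BS,\qquad S\Gamma=\Gamma S^T,\qquad\operatorname{im}\Gamma=U. \tag{9}$$
Conversely, any solution of (9) with $B$ nonsingular gives the $B$-normal matrix $S+\Gamma B$.

Let $\hat S$ be the nilpotent map that $S$ induces on $\mathbb C^n/U$. Since $\ker K=U^\perp$, the map $S|_{\ker K}$ is dual to $\hat S$, hence similar to it. Keep $U$ and $\hat S$ fixed. Call a triple $(S,B,\Gamma)$ *admissible* if it satisfies (9), $B$ is nonsingular, and $S$ induces $\hat S$.

*Claim.* Every admissible triple is a limit of admissible triples for which $S|_U$ is nonsingular.

We use induction on the algebraic multiplicity of $0$ as an eigenvalue of $S|_U$. Suppose that $U_1=U\cap\ker S\ne0$. Choose a basis of $\ker S$ adapted both to $U_1$ and to the flag of subspaces $\ker S\cap\operatorname{im}S^j$. Extend it to a Jordan basis of $S$. Let $W$ be the span of the chains whose eigenvectors lie in $U_1$. Then $W$ is $S$-invariant and $W\cap\ker S=U_1$.

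Let $G$ be the symmetric form whose Gram matrix in this Jordan basis is the direct sum of the matrices $R_j$, one for each chain of length $j$. Then $S^TG=GS$, and $G$ is nondegenerate on $W$. Replacing $B$ by $B+sG$ with an arbitrarily small suitable $s$ keeps the triple admissible. So we may assume that $W$ is nondegenerate for $B$. Then $\mathbb C^n=W\oplus W^\perp$, and both summands are $S$-invariant.

Let $\Pi$ be a projection onto $U_1$ that vanishes on $W^\perp$, and put
$$S_t=S+t\Pi .$$
As $U_1\subseteq U\cap W$, the map $S_t$ preserves $U$ and $W$ and induces $\hat S$. It agrees with $S$ on $W^\perp$.

Let $E$ be either $U$ or $W$, so that $\ker(S|_E)=U_1$. The map $S_t$ equals $tI$ on $U_1$ and induces the same map as $S$ on $E/U_1$. For small $t\ne0$, the Jordan form of $S_t|_E$ is therefore obtained from that of $S|_E$ by shortening each nilpotent block by one and adding $tI_{\dim U_1}$. By (3),
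$$c(S_t|_E)=c(S|_E)\qquad(E=U,\ W).$$

Apply Lemma 3 on $W$, and leave the form on $W^\perp$ unchanged. This gives symmetric matrices $B_t\to B$ with $S_t^TB_t=B_tS_t$.

In a basis that begins with a basis of $U$, we have $\Gamma=\Gamma_U\oplus0$, where $\Gamma_U$ is nonsingular and $(S|_U)\Gamma_U=\Gamma_U(S|_U)^T$. Apply Lemma 3 to the transposes of $S_t|_U$. This gives skew-symmetric matrices $\Gamma_t\to\Gamma$ with image $U$ and with $S_t\Gamma_t=\Gamma_tS_t^T$.

The triples $(S_t,B_t,\Gamma_t)$ are admissible for small $t\neq0$, and $0$ has smaller multiplicity in $S_t|_U$ than in $S|_U$. The claim follows by induction.

Finally, let $(S',B',\Gamma')$ be admissible with $S'|_U$ nonsingular, and put $K'=\Gamma'B'$. Since $\hat S$ is nilpotent, $U$ is the sum of the root subspaces of $S'$ for its nonzero eigenvalues. So $U=\operatorname{im}K'$ is nondegenerate for $B'$. Its orthogonal complement is $\ker K'$, on which $S'$ is similar to $\hat S$. Lemma 2 restores the original $B$. ∎

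**Theorem 5.** *Let $\dagger=T$ and $B=B^T\in\mathbf{Gl}_n(\mathbb C)$, and let $A\in\mathcal N(B)$. For each eigenvalue $\lambda$ of $A|_{\ker(A-A^\star)}$, let $d_\lambda$ be its algebraic multiplicity and $k_\lambda$ the order of its largest Jordan block in this restriction. Then $A$ lies in the closure of $\mathcal E_r(B)$ if and only if*
$$0\le r-\tfrac12\operatorname{rank}(A-A^\star)\le\sum_\lambda\min\{\lfloor d_\lambda/2\rfloor,\ d_\lambda-k_\lambda\}.$$

*Proof.* The map $K$ is nonsingular on $V(\lambda,\mu)$ for $\lambda\ne\mu$. Hence
$$\operatorname{rank}K=2h(A)+\sum_\lambda\operatorname{rank}(K|_{V_\lambda}),$$
and the root subspaces of $A|_{\ker K}$ are the spaces $V_\lambda\cap\ker K$. By Lemma 5(a) and (d), it suffices to treat nilpotent $A$. Necessity is then Lemma 8.

Let $0\le e\le\min\{\lfloor d/2\rfloor,d-k\}$. By Proposition 1 and Lemma 5(b), we may drop the nilpotency of $A$ and assume instead the following: $\mathbb C^n$ is the orthogonal sum of $\operatorname{im}K$ and $\ker K$, and $S_0=A|_{\ker K}$ is nilpotent and selfadjoint, of order $d$ and with largest Jordan block of order $k$.

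On $\operatorname{im}K$ the map $K$ is nonsingular, so the set of types there is $\{\rho\}$. By Lemma 5(c), it remains to show that $e\in\mathcal T(S_0)$.

Put $S_0$ in the form of Theorem 1. For small $t>0$, assign to the diagonal position $j\in\{1,\dots,d\}$ the number $t\cdot(j\bmod(d-e))$. Since $k\le d-e$, the numbers within one Jordan block are distinct. Since $2e\le d$, exactly $e$ numbers occur twice and the others occur once.

By Lemma 4, perturb each Jordan block to a selfadjoint matrix with the assigned eigenvalues. The resulting matrices are diagonalizable and tend to $S_0$ as $t\to0$. Each is the orthogonal sum of $e$ pairs $(\lambda I_2,R_2)$ and $d-2e$ pairs of order one. Every pair $(\lambda I_2,R_2)$ is a limit of blocks (II). So $e\in\mathcal T(S_0)$ by Lemma 5(b) and (c). ∎

The two theorems can give very different answers. For $A=N_n$ and $B=R_n$, all types $0,\dots,\lfloor n/2\rfloor$ occur near $A$ if $\dagger=H$. Only type $0$ occurs if $\dagger=T$.

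For complex bilinear forms $\mathcal N(B)$ is a complex algebraic set, and our results describe its components.

**Corollary 3.** *Let $\mathbb F=\mathbb C$ and $\dagger=T$. If $B=B^T$, the irreducible components of $\mathcal N(B)$ are the sets $\overline{\mathcal E_r(B)}$, $0\le r\le\lfloor n/2\rfloor$, of dimensions $\frac12n(n+1)-r$. The components through a given $A$ are those specified by* (2). *If $B=-B^T$, then $\mathcal N(B)$ is irreducible.*

*Proof.* Fix $r$, and take $B$ to be the Gram matrix of type $r$ from Theorem 2. Let $\mathcal G$ be the group of $B$-unitary matrices, and let $\mathcal D$ be the set of diagonal matrices with distinct entries. Then $\mathcal E_r(B)$ is the image of $\mathcal G\times\mathcal D$ under conjugation, and the fibres have dimension $r$.

The symplectic group is connected. The orthogonal group can be replaced by its identity component, because it contains a signed permutation matrix of determinant $-1$, and this matrix normalizes $\mathcal D$.

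So $\mathcal E_r(B)$ is an irreducible constructible set of dimension $\dim\mathcal G+n-r$. In particular, its Euclidean and Zariski closures agree. These closures cover $\mathcal N(B)$ by Theorem 3. None contains another, since the sets $\mathcal E_r(B)$ are nonempty, disjoint and open. ∎

## 6. Conclusion

The genericity theorem of [1] for normal matrices extends to all real and complex scalar products with $B=\pm B^\dagger$. Over $\mathbb R$, blocks of order four have to be admitted.

Over $\mathbb C$ we determined the closure of each generic type. The types near an arbitrary normal matrix form an interval. For sesquilinear forms its endpoints are given by the dimensions and signatures of joint root subspaces. For symmetric bilinear forms they are given by the rank of $A-A^\star$ and the Jordan structure of $A$ on its kernel. For skew-symmetric bilinear forms there is a single type. For real forms we proved genericity, but we have not determined which combinations of the blocks (I)–(V) occur near a given matrix.

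## References

[1] R. J. de la Cruz and P. Saltenberger, *Generic canonical forms for perplectic and symplectic normal matrices*, arXiv:2006.16790.

[2] R. J. de la Cruz and P. Saltenberger, *Density of diagonalizable matrices in sets of structured matrices defined from indefinite scalar products*, arXiv:2007.00269.

[3] F. De Terán, A. Dmytryshyn and F. M. Dopico, *Generic eigenstructures of Hermitian pencils*, arXiv:2209.10495.

[4] F. De Terán and F. M. Dopico, *The generic canonical form for $\star$congruence of matrices*, arXiv:2512.12407.

[5] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, 2005.

[6] I. Gohberg and B. Reichstein, *On classification of normal matrices in an indefinite scalar product*, Integral Equations Operator Theory 13 (1990), 364–394.

[7] H. Kraft, *Parametrisierung von Konjugationsklassen in $\mathfrak{sl}_n$*, Math. Ann. 234 (1978), 209–220.

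[8] C. Mehl, *On classification of normal matrices in indefinite inner product spaces*, Electron. J. Linear Algebra 15 (2006), 50–83.

[9] C. Mehl, *Essential decomposition of polynomially normal matrices in real indefinite inner product spaces*, Electron. J. Linear Algebra 15 (2006), 84–106.

[10] T. S. Motzkin and O. Taussky, *Pairs of matrices with property L. II*, Trans. Amer. Math. Soc. 80 (1955), 387–401.

[11] D. I. Panyushev, *Commuting involutions of Lie algebras, commuting varieties, and simple Jordan algebras*, arXiv:1210.3785.

[12] P. Saltenberger, *Structure-preserving diagonalization of matrices in indefinite inner product spaces*, arXiv:1910.12307.
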